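\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[boxruled,lined,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\sumtT}{\sum_{t=1}^T}
\DeclareMathOperator{\shrink}{shrink}

\title{Parameter-free Dynamic Regret via an Exponential Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the unconstrained dynamic regret theorem
of Jacobsen and Cutkosky (2022). The algorithm is unchanged and the constants
are smaller. A one-step potential inequality shows that the learner's reward
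grows exponentially with the largest norm its dual iterate ever reaches, and
summation by parts shows that a moving comparator's reward grows only linearly
with the same quantity. One application of Cauchy--Schwarz compares the two.
No mirror descent analysis is used.
\end{abstract}

\section{Online Learning}

This paper concerns online convex optimization over all of $\R^d$. On each
round $t=1,\dots,T$, a learner picks $w_t\in\R^d$, a convex $G$-Lipschitz loss
$\ell_t$ is chosen, and the learner receives some
$g_t\in\partial\ell_t(w_t)$, so that $\norm{g_t}\le G$. The \emph{dynamic
regret} against a sequence $\vec u=(u_1,\dots,u_T)$ is
\[
  R_T(\vec u)=\sumtT\big(\ell_t(w_t)-\ell_t(u_t)\big)
  \le\sumtT\inner{g_t,w_t-u_t}.
\]
All of our bounds are for the linear expression on the right. The learner knows
neither the size $M=\max_t\norm{u_t}$ of the comparators nor their path-length
$P_T=\sum_{t=1}^{T-1}\norm{u_{t+1}-u_t}$.

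In bounded domains, path-length bounds go back to \citet{herbster2001} and
\citet{zinkevich2003}, and \citet{zhang2018} attained the optimal dependence on
$P_T$. The unconstrained case is the main result of \citet{jacobsen2022}. Their
Theorem~4, as stated in full in their Appendix~D.4, says that for every
$\eps>0$ their Algorithm~2 satisfies, for all $\vec u$,
\begin{equation}\label{eq:target}
  R_T(\vec u)\le 2\eps G
  +6\sqrt{2(M+P_T)\,\bar L\sumtT\norm{g_t}^2\norm{u_t}}
  +4G(M+P_T)\,\bar L,
\end{equation}
where
\[
  \bar L=\log\Big(\frac{9M\Lambda_T}{4\eps}+1\Big)\vee1,\qquad
  \Lambda_T=T^2\Big(4+\frac{\norm{g}_{1:T}^2}{G^2}\Big)
  \log^2\Big(4+\frac{\norm{g}_{1:T}^2}{G^2}\Big)\lceil\log_2\sqrt T\rceil .
\]

The original proof has four main components: a regret identity for composite
mirror descent, a stability lemma with a condition on third derivatives, a
Hessian bound for radial functions, and an auxiliary comparator sequence that is
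frozen on rounds with small gradients. The later treatments we know of remain
within mirror descent \citep{jacobsen2023,qiu2026}. In particular,
\citet{qiu2026} treat movement costs by a similar analysis of a modified update,
whose penalty stays positive even when $g_t=0$. \citet{jacobsen2026} use a form
of the bound with $\norm{u_T}$ in place of $M$. There is also a quick reduction
to a bounded domain, based on \citet{cutkosky2018} and given in an appendix of
\citet{jacobsen2022}. It needs two further regret guarantees as inputs, however,
and it loses the dependence on the individual norms $\norm{u_t}$.

We prove \eqref{eq:target}, for the same algorithm, without any of the four
components and without citing any regret bound. The argument is in the style of
\emph{reward-regret duality} \citep{streeter2012,mcmahan2014,orabona2016}, which
compares the rewards of the learner and of a fixed comparator through the final
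gradient sum. \citet[Section~4]{jacobsen2022} point out that this has no evident
counterpart for moving comparators. We show that it does have one: replace the
final gradient sum by the \emph{running maximum} of the norm of a shrunken
gradient sum.

\textbf{Notations.} Norms are Euclidean and $\log$ is the natural logarithm. We
write $\norm{g}_{1:T}^2=\sumtT\norm{g_t}^2$, $a\vee b=\max\{a,b\}$,
$a\wedge b=\min\{a,b\}$ and $(a)_+=a\vee0$. The expression $y/\norm{y}$ is read
as $0$ when $y=0$. For $\lambda\ge0$ we let
$\shrink_\lambda(y)=(\norm{y}-\lambda)_+\,y/\norm{y}$, which moves $y$ a distance
of at most $\lambda$ toward the origin.

\section{The Exponential Potential}\label{sec:potential}

\begin{algorithm}[ht]
\DontPrintSemicolon
\textbf{Input:} step-size $0<\eta\le1/G$, scales
$\alpha_1\ge\alpha_2\ge\dots>0$ (each $\alpha_t$ available by round $t$)\;
\textbf{Initialize:} $z_1=0$\;
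\For{$t=1:T$}{
  Play $w_t=\alpha_t\,(e^{\norm{z_t}}-1)\,z_t/\norm{z_t}$ and receive $g_t$\;
  Set $x_t=-\eta g_t/2$ and $z_{t+1}=\shrink_{4\norm{x_t}^2}(z_t+x_t)$\;
}
\caption{Base learner of \citet{jacobsen2022}, in dual coordinates}
\label{alg:base}
\end{algorithm}

We begin with a single step-size. \citet{jacobsen2022} write their base learner
as $w_1=0$ and
\[
  \theta_t=\frac{2w_t\log(\norm{w_t}/\alpha_t+1)}{\eta\norm{w_t}}-g_t,\qquad
  w_{t+1}=\frac{\alpha_{t+1}\theta_t}{\norm{\theta_t}}
  \Big[\exp\Big(\frac\eta2\big(\norm{\theta_t}-2\eta\norm{g_t}^2\big)_+\Big)-1\Big].
\]
Put $z_t=\log(\norm{w_t}/\alpha_t+1)\,w_t/\norm{w_t}$ and $x_t=-\eta g_t/2$. Then
$\eta\theta_t/2=z_t+x_t$ and $\eta^2\norm{g_t}^2=4\norm{x_t}^2$, so this is
exactly Algorithm~\ref{alg:base}. Note that $\norm{x_t}\le1/2$, and that
$w_t=\alpha_t\nabla\Phi(z_t)$ for the potential
\[
  \Phi(z)=f(\norm{z}),\qquad f(r)=e^r-1-r .
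\]
The next lemma contains everything we need to know about $\Phi$.

\begin{lemma}[One-step Lemma]\label{lem:step}
Let $z,x\in\R^d$ with $\norm{x}\le1/2$. Set
$z^+=\shrink_{4\norm{x}^2}(z+x)$ and $q=\frac12\norm{x}^2e^{\norm{z}}$. Then
\begin{align}
  \Phi(z^+)-\Phi(z)&\le\inner{x,\nabla\Phi(z)}+4\norm{x}^2-q,\label{eq:a}\\
  e^{\norm{z^+}/2}-e^{\norm{z}/2}&\le\sqrt q.\label{eq:b}
\end{align}
\end{lemma}

Appendix~\ref{app:potential} gives the proof, a scalar calculation based on the
inequality $e^{\delta-\delta^2}\le1+\delta$ familiar from the Prod algorithm
\citep{cesabianchi2007}. Inequality \eqref{eq:a} says that shrinking pays for
the curvature of $\Phi$ and leaves a surplus $q$. Inequality \eqref{eq:b} says
that $z$ cannot move outward without generating this surplus.

Offsetting curvature by a second-order correction is a known device
\citep{steinhardt2014}, and the idea of spending the leftover penalty on the
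comparator's movement is due to \citet{jacobsen2022}. They do so round by round,
which is troublesome when the comparator moves while $g_t$ is tiny; this is why
their auxiliary sequence appears. Inequality \eqref{eq:b} lets us pay for all of
the movement at once, using the surplus earned while $z_t$ was growing.

\section{Dynamic Regret}\label{sec:dynamic}

\subsection{Reward-Regret Duality}

The comparator will enter through $D=\norm{u_T}+P_T$. By the triangle inequality,
\begin{equation}\label{eq:D}
  M\le D\le M+P_T\le 2MT .
\end{equation}

\begin{proposition}\label{prop:base}
For any vectors $g_1,\dots,g_T$ of norm at most $G$ and any
$u_1,\dots,u_T\in\R^d$, Algorithm~\ref{alg:base} satisfies
\[
  \sumtT\inner{g_t,w_t-u_t}\le
  \frac{2D}{\eta}\log\Big(1+\frac{TD}{\alpha_T}\Big)
  +2\eta\sumtT\norm{g_t}^2\big(\norm{u_t}+\alpha_t\big).
\]
\end{proposition}

\begin{proof}
Let $q_t=\frac12\norm{x_t}^2e^{\norm{z_t}}$, $Q=\sumtT\alpha_tq_t$ and
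$B=\max_{t\le T+1}\norm{z_t}$.

\emph{The learner's reward.} Since $\Phi\ge0=\Phi(z_1)$ and $\alpha_t$ is
non-increasing, we have
$\sumtT\alpha_t\big(\Phi(z_{t+1})-\Phi(z_t)\big)\ge0$. Multiplying \eqref{eq:a}
by $\alpha_t$ and summing therefore gives
\begin{equation}\label{eq:learner}
  \sumtT\inner{x_t,w_t}\ge Q-4\sumtT\alpha_t\norm{x_t}^2 .
\end{equation}

\emph{The comparator's reward.} The vector $x_t$ is within distance
$4\norm{x_t}^2$ of $z_{t+1}-z_t$. With $u_{T+1}=0$, summation by parts gives
$\sumtT\inner{z_{t+1}-z_t,u_t}=\sumtT\inner{z_{t+1},u_t-u_{t+1}}\le BD$. Hence
\begin{equation}\label{eq:comparator}
  \sumtT\inner{x_t,u_t}\le BD+4\sumtT\norm{x_t}^2\norm{u_t}.
\end{equation}

\emph{Comparing the two.} Suppose that $D>0$. Sum \eqref{eq:b} up to the time at
which $B$ is attained, and apply Cauchy--Schwarz:
\[
  e^{B}\le\Big(1+\sumtT\sqrt{q_t}\Big)^2
  \le\Big(1+\sumtT\frac{D}{\alpha_t}\Big)\Big(1+\sumtT\frac{\alpha_tq_t}{D}\Big)
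  \le\Big(1+\frac{TD}{\alpha_T}\Big)e^{Q/D}.
\]
Taking logarithms gives $BD-Q\le D\log(1+TD/\alpha_T)$, which is also true when
$D=0$. Now subtract \eqref{eq:learner} from \eqref{eq:comparator}, substitute
$x_t=-\eta g_t/2$, and multiply by $2/\eta$.
\end{proof}

To see the duality, note that \eqref{eq:b} also gives
$Q\ge\frac{\alpha_T}{T}(e^{B/2}-1)^2$. So \eqref{eq:learner} is a reward
guarantee that is exponential in $B$ and makes no reference to $\vec u$, while
\eqref{eq:comparator} is linear in $B$. As in the static setting, the logarithm
in the regret is the largest possible gap between the two.

\subsection{Dynamic Regret Algorithm}

The complete method runs the base learner on a geometric grid of step-sizes and
adds the outputs, a technique of \citet{cutkosky2019}.
Algorithm~\ref{alg:full} is Algorithm~2 of \citet{jacobsen2022} with no change
to any parameter.

\begin{algorithm}[ht]
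\DontPrintSemicolon
\textbf{Input:} Lipschitz bound $G$, horizon $T$, $\eps>0$\;
\textbf{Initialize:}
$\cS=\big\{\frac{2^k}{G\sqrt T}\wedge\frac1G:1\le k\le\lceil\log_2\sqrt T\rceil\big\}$,
$\eps_0=\eps/|\cS|$, one copy of Algorithm~\ref{alg:base} per $\eta\in\cS$\;
\For{$t=1:T$}{
  Set $v_t=4+\norm{g}_{1:t-1}^2/G^2$ and $\alpha_t=\eps_0/(v_t\log^2v_t)$\;
  Get $w_t^\eta$ from copy $\eta$, using scale $\alpha_t$, and play
  $w_t=\sum_{\eta\in\cS}w_t^\eta$\;
  Receive $g_t$ and pass it to every copy\;
}
\caption{Dynamic regret algorithm of \citet{jacobsen2022}}
\label{alg:full}
\end{algorithm}

\begin{theorem}\label{thm:main}
For any $\eps>0$ and $u_1,\dots,u_T\in\R^d$, Algorithm~\ref{alg:full} satisfies
\[
  R_T(\vec u)\le2\eps G+5\sqrt{DL\sumtT\norm{g_t}^2\norm{u_t}}+2GDL,
  \qquad
  L=\log\Big(\frac{D\Lambda_T}{T\eps}+1\Big)\vee1 .
\]
In particular, it satisfies \eqref{eq:target}.
\end{theorem}

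The proof, in Appendix~\ref{app:dynamic}, is the usual tuning step. We apply
Proposition~\ref{prop:base} with comparator $\vec u$ to the best copy and with
comparator $0$ to all the others. The last assertion holds because
\eqref{eq:D} gives $D\le M+P_T$ and $L\le\bar L$.\footnote{The abbreviated
statement in the main text of \citet{jacobsen2022} omits the additive term in
$M$ that appears in their full statement \eqref{eq:target}. Such a term is
needed. If $d=1$, $g_t=-G/T$ and $u_t=M$, then every copy has $|z_t|\le1/2$, so
$|w_t|\le\eps$. The linear regret is then at least $G(M-\eps)$, while the
square-root term tends to $0$ as $T\to\infty$.}

\section{Conclusion}

The unconstrained dynamic regret bound, including its dependence on each
$\norm{g_t}$ and $\norm{u_t}$, follows from a one-step potential inequality,
summation by parts and Cauchy--Schwarz. Since only inner products were used, the
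proof holds in any real Hilbert space. It does rely on the closed form of the
update, whereas the mirror descent framework also accommodates constraints and
implicit steps. It would be interesting to know whether the running-maximum
argument simplifies those settings too.

\appendix

\section{Proofs for Section~\ref{sec:potential} (The Exponential Potential)}
\label{app:potential}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $r=\norm{z}$, $a=\norm{x}$ and $\delta=\norm{z+x}-r$. Then
$|\delta|\le a\le1/2$ and $\norm{z^+}=(r+\delta-4a^2)_+$. By the scalar
inequalities of Lemma~\ref{lem:scalar},
\[
  e^{\delta-4a^2}\le e^{\delta-\delta^2}e^{-3a^2}
  \le(1+\delta)(1-2a^2)\le1+\delta-a^2 .
\]
Since $f\ge0=f(0)$ on all of $\R$, dropping the positive part can only
increase $f$. Thus
\[
  \Phi(z^+)-\Phi(z)\le f(r+\delta-4a^2)-f(r)
  =e^r\big(e^{\delta-4a^2}-1\big)-\delta+4a^2
  \le(e^r-1)\delta+4a^2-2q .
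\]
For \eqref{eq:a}, it remains to check that
$(e^r-1)\delta\le\inner{x,\nabla\Phi(z)}+q$. This is clear when $r=0$.
Otherwise, expanding $(r+\delta)^2=\norm{z+x}^2$ gives
$r\delta\le\inner{x,z}+a^2/2$. Multiply this by $(e^r-1)/r$, which lies in
$(0,e^r]$.

For \eqref{eq:b}, use $\norm{z^+}\le r+a$ and
$e^{a/2}-1\le\frac a2e^{1/4}\le a/\sqrt2$ to get
$e^{\norm{z^+}/2}-e^{r/2}\le e^{r/2}a/\sqrt2=\sqrt q$.
\end{proof}

\section{Proofs for Section~\ref{sec:dynamic} (Dynamic Regret)}
\label{app:dynamic}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $T=1$, the grid is empty, $w_1=0$, and the regret is at most $GD$. So let
$T\ge2$, and put $A=DL$ and $H=\sumtT\norm{g_t}^2\norm{u_t}$. The scales
$\alpha_t$ are non-increasing, and $T/\alpha_T\le\Lambda_T/(T\eps)$.

Fix $\eta\in\cS$. Apply Proposition~\ref{prop:base} to copy $\eta$ with
comparator $\vec u$, apply it to every other copy with comparator $0$, and add
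the results. Using Lemma~\ref{lem:sum},
\[
  R_T(\vec u)\le\frac{2A}{\eta}+2\eta H
  +\sum_{\eta'\in\cS}2\eta'\sumtT\alpha_t\norm{g_t}^2
  \le\frac{2A}{\eta}+2\eta H+2\eps G .
\]
If $H\le G^2A$, take $\eta=1/G\in\cS$. The first two terms then total at most
$2GA+2\sqrt{AH}$.

Otherwise $G^2A<H\le G^2TM\le G^2TA$, so $\eta^*=\sqrt{A/H}$ lies in
$[\frac1{G\sqrt T},\frac1G)$. The smallest grid point $\eta\ge\eta^*$ equals
$c\eta^*$ for some $c\in[1,2]$. For this $\eta$, the first two terms total
$2(c+1/c)\sqrt{AH}\le5\sqrt{AH}$.
\end{proof}

\section{Supporting Lemmas}

Both of the following are standard.

\begin{lemma}\label{lem:scalar}
We have $e^{\delta-\delta^2}\le1+\delta$ for $\delta\ge-1/2$, and
$e^{-3y}\le1-2y$ for $0\le y\le1/4$.
\end{lemma}

\begin{proof}
The function $\log(1+\delta)-\delta+\delta^2$ has derivative
$\delta(1+2\delta)/(1+\delta)$, so on $[-1/2,\infty)$ it is minimized at $0$,
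where it vanishes. The second inequality holds at both endpoints, since
$e^{3/4}>2$, and hence between them by convexity.
\end{proof}

\begin{lemma}\label{lem:sum}
The scales of Algorithm~\ref{alg:full} satisfy
$\sumtT\alpha_t\norm{g_t}^2\le\eps_0G^2$.
\end{lemma}

\begin{proof}
We have $v_1=4$ and $v_{t+1}-v_t=\norm{g_t}^2/G^2\le1$, so
$[v_t-1,v_{t+1}-1]\subseteq[3,v_t]$. Therefore
\[
  \sumtT\frac{\alpha_t\norm{g_t}^2}{\eps_0G^2}
  =\sumtT\frac{v_{t+1}-v_t}{v_t\log^2v_t}
  \le\sumtT\int_{v_t-1}^{v_{t+1}-1}\frac{dv}{v\log^2v}
  \le\int_3^\infty\frac{dv}{v\log^2v}=\frac1{\log3}<1.\qedhere
\]
\end{proof}

\end{document}
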